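# The Growth Rate of Noisy Max Consensus, as a Function of the Noise Law, Determines the Network up to Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract**—When max consensus runs over links with additive noise, all states grow at a common rate that each node can measure alone. This paper asks how much of the network is encoded in that rate. For finite strongly connected networks with i.i.d. link noise, we show that the growth rate, as a function of the noise law, determines the network up to isomorphism and reversal of all links. For connected undirected networks it is therefore a complete isomorphism invariant. More strongly, the growth rates of inequivalent networks are linearly independent, even when restricted to zero-mean laws of finite support with any fixed erasure probability below one. A single law also suffices. For any zero-mean channel noise, Gaussian included, there is a dither of arbitrarily small variance under which no two inequivalent networks have the same growth rate. The dither is obtained non-constructively, and efficient identification is not claimed.

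**Index Terms**—Max consensus, max-plus Lyapunov exponent, graph invariants, topology identification.

## I. Introduction

In max consensus, each sensor repeatedly replaces its state by the largest value that it holds or receives. Additive link noise makes this recursion drift upward. Some noise-robust schemes avoid the drift by abandoning the maximum operation [2], [3]. Muniraju, Tepedelenlioglu and Spanias [1] keep the operation, let each node estimate the growth rate $\lambda$ in a preliminary run, and subtract the estimate.

No general formula for $\lambda$ is available. In [1] it is bounded above through the spectral radius and below through the degrees. These bounds are the same for all regular graphs of a given degree, so they leave open whether $\lambda$ depends on anything finer. We ask the inverse question: *what does the number measured in the preliminary run reveal about the network?*

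The forward problem for random max-plus products is well studied. Under a memory-loss property [4], Baccelli and Hong [5] and Gaubert and Hong [6] proved that the Lyapunov exponent is analytic in the underlying probabilities, and gave series expansions for it. These works compute the exponent of a given system. To our knowledge, recovering the graph from the exponent has not been considered.

Topology identification commonly uses time series recorded at many nodes [7]. Closer to our question, Benjamini, Kozma, Lovász, Romik and Tardos [8] observe the returns of a random walk to one node. They show that the entire return-time distribution does not determine the spectrum, let alone the graph. The answer for max consensus turns out to be very different.

### A. Statement of Contributions

We work with finite strongly connected networks and i.i.d. link noise, and identify networks that differ by an isomorphism or by reversal of all links.

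1. The growth rates of distinct networks are linearly independent functions of the noise law (Theorem 1).
2. This remains true for zero-mean laws at any fixed erasure probability $p<1$. For networks with at most $N$ nodes, laws with at most $2N^5$ atoms suffice (Theorem 2).
3. After a generic zero-mean dither is added to any zero-mean channel noise, the single number $\lambda$ identifies the network (Theorem 3).

The conclusion is specific to the max consensus recursion. It fails for the auxiliary recursion of [1], in which a node's own stored value is also corrupted by noise (Section VII).

The proof uses three existing tools: series expansions of the type in [5], [6], iterated jumps of piecewise linear functions [9], [10], and Whitney's theorem on 3-connected graphs [11]. The new step is to construct, for each network, a jump that counts certain noise configurations without cancellation. We then show that such a configuration contains a copy of the network.

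### B. Paper Organization

Section II gives the model and Section III collects the tools. Section IV treats fixed graphs, and Section V imposes zero mean and adds erasures. Section VI obtains a single identifying law. Section VII contains two examples, and Section VIII concludes.

We write $\delta_a$ for the point mass at $a$, $v_+=\max(v,0)$, and $\mathbf 1_u$ for the unit vector in coordinate $u$. The dimension of a finite set of vectors is that of its affine hull.

## II. System Model

A *network* is a strongly connected directed graph $G=(\mathcal V,\mathcal A)$ with $N\ge2$ nodes and no loops or parallel arcs. A connected undirected graph, as in [1], is represented by two opposite arcs per edge. Starting from $x_i(0)=0$, the nodes update by

$$x_i(t+1)=\max\Big(x_i(t),\ \max_{(j,i)\in\mathcal A}\big(x_j(t)+v_{ji}(t)\big)\Big).\tag{1}$$

The step from time $t$ to time $t+1$ is *round* $t$. We assume the following.

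i) The samples $v_{ji}(t)$ are i.i.d. over arcs and rounds. In particular, the two directions of an edge are independent.

ii) Their law $\mu$ is carried by $[-\infty,\infty)$, and $\mathbb E v_+<\infty$. The value $-\infty$ represents an erased message.

Noise of law $\mu$ with erasure probability $p$ has law $\mu^{[p]}=(1-p)\mu+p\delta_{-\infty}$.

### A. Problem Statement

Let $\lambda_G(\mu)$ be the growth rate of (1), and let $G^{\mathsf T}$ be $G$ with all arcs reversed. Call $H$ *equivalent* to $G$ if it is isomorphic to $G$ or to $G^{\mathsf T}$. For undirected graphs this is ordinary isomorphism. Equivalent networks have the same growth rate under every law, as shown below. Our goal is the converse.

## III. Mathematical Background

### A. Paths and linear growth

The *space-time graph* of $G$ has vertex set $\mathcal V\times\mathbb Z$. It has a *link edge* $(j,t)\to(i,t+1)$ of weight $v_{ji}(t)$ for each arc $(j,i)$, and a *memory edge* $(i,t)\to(i,t+1)$ of weight $0$ for each node.

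The quantity $M(t)=\max_i x_i(t)$ is the largest weight of a path from time $0$ to time $t$. By subadditivity,

$$\lambda_G(\mu)=\lim_{t\to\infty}\frac{\mathbb EM(t)}t=\inf_{t\ge1}\frac{\mathbb EM(t)}t,\tag{2}$$

and Kingman's theorem gives $M(t)/t\to\lambda_G(\mu)$ almost surely. Reversing time shows that $\lambda_G=\lambda_{G^{\mathsf T}}$.

If $\mu\neq\delta_{-\infty}$, each $x_i(t)/t$ has the same limit. To see this, fix $K>0$ with $\mu([-K,\infty))>0$. Almost surely, for large $t$, some block of $N$ rounds with all samples at least $-K$ starts at a time $s=t-o(t)$ and ends by time $t$. Then $M(s)-NK\le x_i(t)\le M(t)$.

Multiplying the noise by $c>0$ multiplies $\lambda_G$ by $c$. Comparing path weights also gives, for any coupling of integrable real variables $v\sim\mu$ and $v'\sim\mu'$,

$$\big|\lambda_G(\mu^{[p]})-\lambda_G(\mu'^{[p]})\big|\le|\mathcal A|\,\mathbb E|v-v'|.\tag{3}$$

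### B. Series expansion of the growth rate

We need a version of the expansions in [5], [6], and include its proof.

Let $\mu=\sum_r q_r\mu_r$ be a finite mixture of laws satisfying ii). Each link edge first receives *type* $r$ with probability $q_r$, and then a weight drawn from $\mu_r$. A *reset* is an assignment of types to $R$ consecutive rounds after which, almost surely, the differences $x_i-x_j$ do not depend on the earlier state. We use two resets.

**(R1)** If $\mu_0=\delta_0$, take $N$ rounds of type $0$. They make all states equal.

**(R2)** Suppose $\mu_0$ is carried by $[-K,K]$ and $\mu_1$ by $((4N+1)K,\infty)$. Take $2N+1$ rounds of type $0$, except for one edge of type $1$ in the middle round. Any initial node is joined to any final node by a path through this edge, of weight greater than $(2N+1)K$. No path avoiding the edge is that heavy, so every final state is inherited through it.

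Fix a reset. A *history* $\omega$ of length $n\ge R$ is an assignment of types to rounds $-n,\dots,0$ that begins with the reset and has no later occurrence of it within the rounds before $0$. Let $q^\omega$ be the product of the type probabilities of its edges. Let $g(\omega)$ be the expected increase of $\max_i x_i$ in round $0$, given these types. This number depends neither on $q$ nor on the state at time $-n$.

**Lemma 1.** *If the reset has positive probability under $q$, then*

$$\lambda_G(\mu)=\sum_\omega q^\omega g(\omega).\tag{4}$$

*The series converges absolutely and uniformly in a complex neighborhood of $q$, and hence is analytic there.*

**Proof:** The increase in one round lies between $0$ and the sum of the positive parts of that round's samples. Given any types, its mean is therefore at most a constant $g_{\max}$.

Let $\eta$ be the probability of the reset. The probability that $t$ consecutive rounds contain no reset is at most $(1-\eta)^{\lfloor t/R\rfloor}$. Conditioning on the last reset before round $t$ gives

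$$\Big|\mathbb E[M(t+1)-M(t)]-\sum_{\omega:\,n\le t}q^\omega g(\omega)\Big|\le g_{\max}(1-\eta)^{\lfloor t/R\rfloor}.\tag{5}$$

Together with (2), this proves (4).

For complex $z$ near $q$, put $s=\sum_r|z_r|$. Under the probability vector $(|z_r|/s)_r$, the reset has probability at least $\eta/2$. Thus the histories of length $n$ satisfy

$$\sum|z^\omega|\le s^{(n+1)|\mathcal A|}(1-\eta/2)^{\lfloor (n-1)/R\rfloor}.$$

This decays geometrically, uniformly for $s$ sufficiently close to $1$. ∎

### C. Jumps of support functions

Let $\mathcal L$ be a finite set. For a finite nonempty $Q\subset\mathbb R^{\mathcal L}$, put $h_Q(w)=\max_{\chi\in Q}\langle w,\chi\rangle$, and let $Q[w]$ be the set of maximizers. Given coordinates $e_1,\dots,e_d\in\mathcal L$, define

$$\begin{aligned}\Phi_d(Q)&=\max_{\chi\in Q}\chi(e_d)-\min_{\chi\in Q}\chi(e_d),\\ \Phi_r(Q)&=\Phi_{r+1}\big(Q[-\mathbf 1_{e_r}]\big)-\Phi_{r+1}\big(Q[\mathbf 1_{e_r}]\big),\qquad r<d.\end{aligned}\tag{6}$$

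These are iterated jumps of the gradient of $h_Q$, akin to Hadwiger's flag invariants of polytopes. Such jumps are used in [9], building on [10], to decide how many arguments are needed to write a function as a linear combination of maxima.

**Lemma 2.**

*(a) If a finite sum $\sum_j\alpha_jh_{Q_j}$ vanishes identically, then $\sum_j\alpha_j\Phi_r(Q_j[w])=0$ for all $r$ and $w$. In particular, $\Phi_r(Q+Q')=\Phi_r(Q)+\Phi_r(Q')$ for Minkowski sums.*

*(b) If coordinate $e_r$ or coordinate $e_d$ is constant on $Q$, then $\Phi_r(Q)=0$.*

*(c) If $\Phi_r(Q)\neq0$, then $\dim Q\ge d-r+1$.*

**Proof:** The function $h_{Q[w]}$ is the one-sided directional derivative of $h_Q$ at $w$. Hence a linear relation among the $h_{Q_j}$ passes to the $h_{Q_j[w]}$. Since $\Phi_d(Q)=h_Q(\mathbf 1_{e_d})+h_Q(-\mathbf 1_{e_d})$, downward induction on $r$ gives the first claim in (a). For the second, take $w=0$ and use $h_{Q+Q'}=h_Q+h_{Q'}$.

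Part (b) is immediate from (6). Part (c) is clear for $r=d$. If $r<d$ and $\Phi_r(Q)\ne0$, then $e_r$ is nonconstant on $Q$. Both sets $Q[\pm\mathbf 1_{e_r}]$ then have smaller dimension than $Q$, and by induction one of them has dimension at least $d-r$. ∎

### D. Circulations

A *circulation* on a directed multigraph is a real vector on its arcs with zero net inflow at every vertex. The minimal supports of nonzero circulations are the cycles of the underlying undirected multigraph. In a connected multigraph, the values on the arcs outside a spanning tree are free coordinates for the circulation space.

We use **Whitney's theorem** [11], [12, Sec. 5.3] in the following form. *Suppose two connected loopless undirected multigraphs have the same edge set and the same cycles, and one of them is 3-connected. Then a bijection between their vertex sets preserves the ends of every edge.*

## IV. Identifiability for Fixed Graphs

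For each network $G$ we design a noise configuration that loads a different value into every node, keeps these values unchanged for many rounds, and then reads them out. Many paths tie for the maximum in this configuration, and the tie produces a jump in one Taylor coefficient of $\lambda_G$. We show that a network with no more nodes can produce this jump only if it contains $G$ or $G^{\mathsf T}$.

### A. A coefficient of the growth rate

Let $\mathcal L$ be a finite set of *labels*, and let $H$ be any network. A *placement* $C$ in $H$ puts some of the labels on distinct link edges of the space-time graph of $H$, using each label at most once. It is *full* if it uses every label.

Given $w\in\mathbb R^{\mathcal L}$, the edge labeled $u$ has weight $w_u$, and every unlabeled edge has weight $0$. Choose times $t_-$ and $t_+$ strictly before and after all labeled edges. Let $X(C)\subset\{0,1\}^{\mathcal L}$ consist of the indicator vectors of the label sets of paths from time $t_-$ to time $t_+$. The largest path weight is then $h_{X(C)}(w)$.

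Consider the laws

$$\mu_{q,w}=\Big(1-\sum_{u\in\mathcal L}q_u\Big)\delta_0+\sum_{u\in\mathcal L}q_u\delta_{w_u}.$$

By Lemma 1 with (R1), $\lambda_H(\mu_{q,w})$ is analytic at $q=0$. Let $\kappa_H(w)$ be its Taylor coefficient of $\prod_{u\in\mathcal L}q_u$.

**Lemma 3.** *There is a finite expansion*

$$\kappa_H=\sum_C n_C\,h_{X(C)}\tag{7}$$

*over placements in $H$, with integers $n_C$ independent of $w$. If $C$ is full, then $n_C\ge0$. If, in addition, the rounds containing labels form an interval ending at round $0$, then $n_C=1$.*

**Proof:** By uniform convergence, the coefficient can be extracted term by term from (4). Only histories using each label at most once contribute. There are finitely many of them, since a history has no $N$ consecutive unlabeled rounds between its reset and round $0$.

Such a history defines a placement $C$, and $g(\omega)=h_{X(C)}(w)-h_{X(C^-)}(w)$, where $C^-$ omits the labels of round $0$. If $C$ is full, the coefficient of $\prod_u q_u$ in $q^\omega$ is $1$. In that case, either round $0$ has no label and $g(\omega)=0$, or $C^-$ is not full. Thus full placements enter only with positive sign. A placement as in the last assertion comes from exactly one history. ∎

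### B. The test associated with a network

Fix a network $G$ on nodes $1,\dots,N$, with $N\ge3$, and set $T=2N^3$. Form a directed multigraph $\mathcal D$ on $\{1,\dots,N\}\cup\{\mathsf s,\mathsf f\}$ with the following arcs:

- an *entry* $a_i:\mathsf s\to i$ for each node $i$;
- an *exit* $b_i:i\to\mathsf f$ for each node $i$;
- $T$ parallel copies of each arc of $G$, which together form a set $U$.

Take the arcs of $\mathcal D$ as the label set $\mathcal L$.

The underlying multigraph of $\mathcal D$ is 3-connected. Deleting $\mathsf s$ and $\mathsf f$ leaves the connected graph on the nodes of $G$. Deleting any other pair leaves at least one node of $G$ and at least one of $\mathsf s,\mathsf f$, and each of $\mathsf s,\mathsf f$ is adjacent to every node of $G$.

Let $Z$ be the circulation space of $\mathcal D$. The arcs $a_1,\dots,a_N,b_N$ form a spanning tree, so $d:=\dim Z=|U|+N-1$. Let $e_1,\dots,e_d$ list the elements of $U$, followed by $b_1,\dots,b_{N-1}$. These are free coordinates on $Z$, and we use them in (6).

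Choose a potential $\phi$ with $0=\phi(\mathsf s)<\phi(i)<\phi(\mathsf f)$, such that $\phi(1),\dots,\phi(N),\phi(\mathsf f)$ are linearly independent over $\mathbb Q$. Set

$$w^*_u=\phi(\text{head of }u)-\phi(\text{tail of }u),\qquad Q(C)=X(C)[w^*].$$

A path is *optimal* if it has the largest weight under $w^*$.

If $\chi,\chi'\in Q(C)$, then $\chi-\chi'$ is an integer vector orthogonal to $w^*$. By rational independence, its net inflow vanishes at every vertex other than $\mathsf s$, and hence also at $\mathsf s$. Therefore

$$\chi-\chi'\in Z\qquad\text{for all }\chi,\chi'\in Q(C).\tag{8}$$

Call $C$ *faithful* if these differences span $Z$. By Lemma 2(c), $\Phi_1(Q(C))=0$ unless $C$ is faithful. Every arc of $\mathcal D$ lies on a cycle, so no coordinate vanishes identically on $Z$. A faithful placement is therefore full, and each of its labeled edges lies on an optimal path.

### C. Structure of faithful placements

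For a space-time vertex $\zeta$, let $x(\zeta)$ be the largest weight, under $w^*$, of a path from time $t_-$ to $\zeta$.

**Lemma 4.** *Let $C$ be a faithful placement in $H$. After possibly reversing time, which replaces $H$ by $H^{\mathsf T}$ and preserves $X(C)$, there are disjoint sets $V_k$ of space-time vertices, indexed by the vertices $k$ of $\mathcal D$, such that:*

*(a) If $u$ is an arc from $k$ to $l$ in $\mathcal D$, the edge labeled $u$ goes from $V_k$ to $V_l$.*

*(b) Every vertex of $V_k$ lies on an optimal path and has $x=\phi(k)$.*

*(c) Each of $V_1,\dots,V_N$ is connected in the undirected space-time graph.*

*(d) The first label on an optimal path is an entry, the last is an exit, and all others belong to $U$.*

**Proof:**

**Form the graph of optimal paths:** Let $\Gamma$ be the union of the optimal paths. Identify their initial vertices to one *start* vertex and their final vertices to one *end* vertex. An initial segment of an optimal path is a heaviest path to its endpoint, so every edge of $\Gamma$ has weight $x(\text{head})-x(\text{tail})$. Consequently, every directed path in $\Gamma$ from start to end is optimal.

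Differences of such paths span the circulation space of $\Gamma$. Indeed, fix a path $P_\zeta$ from the start to each vertex $\zeta$, and identify paths with their indicator vectors. For an edge $e:\zeta\to\zeta'$, the vector $P_\zeta+\mathbf 1_e-P_{\zeta'}$ is a difference of two paths from start to end, as one sees by appending a common continuation. Every circulation $z$ equals $\sum_e z_e(P_\zeta+\mathbf 1_e-P_{\zeta'})$.

**Contract the unlabeled edges:** Call the connected components of $\Gamma$, after deletion of its labeled edges, *cells*. The function $x$ is constant on each cell. Let $\mathcal D'$ be the connected directed multigraph whose vertices are the cells and whose arcs are the labeled edges.

The circulations of $\mathcal D'$ are exactly the restrictions to $\mathcal L$ of circulations of $\Gamma$, since a flow balanced over a connected cell can be completed inside it. By faithfulness, they form the space $Z$. Thus $\mathcal D'$ has the same cycles as $\mathcal D$, and in particular has no loops.

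**Identify the cells:** By Whitney's theorem, the cells can be named $V_k$ so that every label has the same ends in $\mathcal D'$ as in $\mathcal D$. The circulation on a cycle is unique up to a scalar, so the two orientations agree on all arcs of that cycle or on none. Any two arcs lie on a common cycle. Hence the orientations agree everywhere or are opposite everywhere. In the second case, reverse time. This proves (a).

Every cell not containing the start has an incoming arc. Since $\mathsf s$ has none, the start lies in $V_{\mathsf s}$. Similarly, the end lies in $V_{\mathsf f}$. The other cells involve no identified vertices, which gives (c). Optimal paths project to directed walks from $\mathsf s$ to $\mathsf f$ in $\mathcal D$, which gives (d). Summing $w^*$ along these walks gives (b). ∎

**Lemma 5.** *If $H$ has at most $N$ nodes and admits a faithful placement, then $H$ has exactly $N$ nodes, and $G$ is isomorphic to a spanning subgraph of $H$ or of $H^{\mathsf T}$.*

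**Proof:** Orient time as in Lemma 4. Let $\tau_0$ be the earliest starting time and $\tau_1$ the latest ending time of a labeled edge.

**Entries are early and exits are late:** No arc enters $\mathsf s$, so $x>0$ at the head of every labeled edge. Along an unlabeled edge, $x$ cannot decrease. Positivity of $x$ therefore propagates along every space-time edge. By strong connectivity, $x>0$ at all vertices from time $\tau_0+N$ onward. An entry starts where $x=0$, so every entry ends by time $\tau_0+N$.

Let $y(\zeta)$ be the largest weight of a path from $\zeta$ to time $t_+$. On $V_k$ it equals $\phi(\mathsf f)-\phi(k)$, which is positive unless $k=\mathsf f$. The same argument, applied to $y$ backward in time, shows that every exit starts at time $\tau_1-N$ or later.

**Each cell occupies one node:** Put $I=[\tau_0+N,\tau_1-N]$. A round has at most $N(N-1)$ link edges, so at most $2N^2(N-1)<T$ labeled edges are not contained in the time interval $I$. Hence $I$ is nonempty, and every arc of $G$ has a copy placed within $I$.

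The connected set $V_i$ contains the head of $a_i$ and the tail of $b_i$. It therefore contains a vertex at every integer time in $I$. The $N$ sets $V_i$ are disjoint and $H$ has at most $N$ nodes. So $H$ has exactly $N$ nodes, and at each such time every $V_i$ occupies exactly one of them.

**The cells do not move:** For $t\in I$, the sum of $x(j,t)$ over the nodes $j$ of $H$ is the constant $\sum_i\phi(i)$. Each term is nondecreasing in $t$ because of the memory edges, so each term is constant on $I$. The values $\phi(i)$ are distinct, so $V_i$ occupies one fixed node $\pi(i)$ throughout $I$.

For an arc $(i,j)$ of $G$, a copy placed within $I$ goes from $V_i$ to $V_j$. Thus $(\pi(i),\pi(j))$ is an arc of $H$. ∎

The next lemma rules out cancellation among faithful placements.

**Lemma 6.** *Every faithful placement, in any network, has $\Phi_1(Q(C))\in\{0,1\}$. In $G$ there is a faithful placement with $n_C=1$ and $\Phi_1(Q(C))=1$.*

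**Proof:** Orient time as in Lemma 4, and put

$$Q_r=\{\chi\in Q(C):\chi(e_1)=\dots=\chi(e_{r-1})=0\}.$$

**The negative terms vanish:** Suppose that $r<d$ and that $e_r$ is nonconstant on $Q_r$. Then

$$\Phi_r(Q_r)=\Phi_{r+1}(Q_{r+1})-\Phi_{r+1}(S),\qquad S=\{\chi\in Q_r:\chi(e_r)=1\}.$$

We claim that $\Phi_{r+1}(S)=0$.

If $e_r$ is an exit, then the different exit $e_d$ is unused throughout $S$, by Lemma 4(d). The claim follows from Lemma 2(b).

If $e_r\in U$, cut each optimal path represented in $S$ just after the edge labeled $e_r$. Any initial piece can be joined to any final piece, and the result is again optimal and avoids $e_1,\dots,e_{r-1}$. Hence $S=S'+S''$, where $S'$ and $S''$ consist of the label vectors of the initial and final pieces.

Initial pieces contain no exit, so $\Phi_{r+1}(S')=0$ by Lemma 2(b). Final pieces contain no entry. By (8), differences of vectors in $S''$ therefore lie in $Z$ and vanish on $e_1,\dots,e_r$ and on $a_1$. The subspace of $Z$ vanishing on $e_1,\dots,e_r$ has dimension $d-r$. It contains $\mathbf 1_{a_1}+\mathbf 1_{b_1}-\mathbf 1_{a_2}-\mathbf 1_{b_2}$, which does not vanish on $a_1$. Thus $\dim S''\le d-r-1$, and $\Phi_{r+1}(S'')=0$ by Lemma 2(c). Lemma 2(a) now gives the claim.

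It follows that $\Phi_1(Q(C))=1$ if $e_r$ is nonconstant on $Q_r$ for every $r\le d$. Otherwise $\Phi_1(Q(C))=0$, by Lemma 2(b) at the first index where this fails.

**A placement in $G$:** In round $-T-1$, put each $a_i$ on an arc into $i$. In each of the next $T$ rounds, label every arc of $G$ with one of its copies. In round $0$, put each $b_i$ on an arc out of $i$. Lemma 3 gives $n_C=1$.

After the entry round, node $i$ holds $\phi(i)$. In each of the next $T$ rounds, every message that it receives equals $\phi(i)$. The exit round then raises the maximum to $\phi(\mathsf f)$. Using memory edges to wait, we find that $Q(C)$ contains

$$\mathbf 1_{a_i}+\mathbf 1_{b_i}\quad(1\le i\le N),\qquad \mathbf 1_{a_i}+\mathbf 1_u+\mathbf 1_{b_j}\quad(u\in U\text{ a copy of }(i,j)).$$

These $d+1$ vectors are linearly independent, so $C$ is faithful. They also show that $e_r$ is nonconstant on $Q_r$ for every $r$. ∎

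### D. Linear independence

**Theorem 1.** *Let $G_1,\dots,G_k$ be pairwise inequivalent networks with at most $N$ nodes, and let $\Delta=\sum_l\alpha_l\lambda_{G_l}$ with real coefficients not all zero. Then $\Delta(\mu)\ne0$ for some law $\mu$ that is supported on at most $2N^5-2$ real numbers and has an atom at $0$.*

**Proof:** Discard the terms with $\alpha_l=0$. Among the remaining networks with the most nodes, choose one with the most arcs, and call it $G=G_1$. We may take $N$ to be its number of nodes. If $N=2$, there is only one term, and $\mu=\frac12(\delta_0+\delta_1)$ works.

For $N\ge3$, use the test associated with $G$. With the expansion (7) for a network $H$, put

$$\Lambda(H)=\sum_Cn_C\,\Phi_1(Q(C)).$$

Only faithful placements contribute, and these are full. Lemmas 3 and 6 give $\Lambda(G)\ge1$.

If some $G_l$ with $l>1$ had a faithful placement, Lemma 5 and the choice of $G$ would make it equivalent to $G$. Hence $\Lambda(G_l)=0$ for $l>1$, and $\sum_l\alpha_l\Lambda(G_l)\ne0$.

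By Lemma 2(a), $\sum_l\alpha_l\kappa_{G_l}(w)\neq0$ for some $w$. The analytic function $q\mapsto\Delta(\mu_{q,w})$ thus has a nonzero Taylor coefficient, so it is nonzero at some small $q$ with positive entries. The resulting law has at most $|\mathcal L|+1\le2N^4(N-1)+2N+1\le2N^5-2$ atoms. ∎

## V. Identifiability for Zero-Mean Noise and Random Graphs

The noise in [1] has zero mean, and links may fail at random. We now impose both conditions. The first lemma gives the effect of correcting a negative mean by rare large samples.

**Lemma 7.** *Let $0\le p<1$, and let $\mu$ be a finitely supported real law with an atom at $0$ and mean $-m<0$. Put $B=(1-\epsilon)m/\epsilon$ and $\nu_\epsilon=(1-\epsilon)\mu+\epsilon\delta_B$. Then $\nu_\epsilon$ has zero mean, and*

$$\lim_{\epsilon\downarrow0}\lambda_G(\nu_\epsilon^{[p]})=\lambda_G(\mu^{[p]})+(1-p)m|\mathcal A|.$$

**Proof:** Apply (4) with (R1). The types are the atoms of $\mu$, erasure, and a *spike* of size $B$. For $\epsilon\le1/2$ the reset probability is bounded below, so the history length $n$ has uniformly exponential tails. We divide the histories into three classes.

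*No spike.* Here $g(\omega)$ does not depend on $\epsilon$, and $q^\omega$ increases to its value at $\epsilon=0$. The contribution tends to $\lambda_G(\mu^{[p]})$.

*A spike before round $0$.* For some $j\ge1$, there is a spike in round $-j$ and no reset in rounds $-j+1,\dots,-1$. Summing over $j$ bounds the probability by $O(\epsilon)$. This event is independent of round $0$, whose samples have positive parts of bounded mean. The contribution is $O(\epsilon)$.

*A spike in round $0$ and none earlier.* This has probability $(1-p)\epsilon|\mathcal A|+O(\epsilon^2)$. Let $A\ge0$ be the largest atom of $\mu$. The states were equal after the reset, so before round $0$ they differ by at most $nA$. For $B\ge A$, the increase of the maximum lies in $[B-nA,B]$. Since $n$ is independent of round $0$, the contribution is $(1-p)\epsilon B|\mathcal A|+O(\epsilon)$.

Adding the three contributions proves the lemma. ∎

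**Theorem 2.** *Let $\Delta$ and $N$ be as in Theorem 1, and fix $p\in[0,1)$. Then $\Delta(\nu^{[p]})\ne0$ for some zero-mean law $\nu$ supported on at most $2N^5$ real numbers, with an atom at $0$ and a positive atom.*

*In particular, at any fixed erasure probability below one, two networks have the same growth rate under all finitely supported zero-mean laws if and only if they are equivalent.*

**Proof:**

**Introduce erasures:** Take $\mu$ from Theorem 1. By Lemma 1 with (R1), the function $s\mapsto\Delta(\mu^{[s]})$ is analytic on $[0,1)$. It is nonzero at $0$, so it is nonzero at some $s\in(p,1)$.

**Replace the excess erasures by a finite value:** Define $r\in(0,1)$ by $(1-p)(1-r)=1-s$, and let $\mu_K=(1-r)\mu+r\delta_{-K}$. As $K\to\infty$, each $\mathbb EM(t)$ under $\mu_K^{[p]}$ decreases to its value under $\mu^{[s]}$. Interchanging the infimum over $K$ with the infimum in (2), for each network, gives

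$$\Delta(\mu_K^{[p]})\longrightarrow\Delta(\mu^{[s]})\neq0.$$

Write $-m_K$ for the mean of $\mu_K$. Then $m_K\to\infty$.

**Restore zero mean:** Apply Lemma 7 to $\mu_K$. As $\epsilon\downarrow0$, $\Delta(\nu_\epsilon^{[p]})$ tends to

$$\Delta(\mu_K^{[p]})+(1-p)\,m_K\sum_l\alpha_l|\mathcal A(G_l)|.$$

If the last sum is zero, this expression has a nonzero limit as $K\to\infty$. Otherwise its absolute value tends to infinity. In either case, choose $K$ large and then $\epsilon$ small. The law $\nu=\nu_\epsilon$ has at most two more atoms than $\mu$, and has the stated properties. ∎

## VI. Identification with a Single Noise Law

The law in Theorem 2 depends on the networks being compared, and channel noise cannot usually be chosen. Suppose instead that the channel noise has a fixed law $F$. Let each receiver add an independent *dither* sample of law $\nu$ to every received value, so that the effective law is $(F*\nu)^{[p]}$.

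Let $\mathcal P$ be the space of zero-mean real laws of finite variance, with the quadratic Wasserstein metric $W_2$. This space is complete [13, Ch. 6].

**Theorem 3.** *Fix a zero-mean real law $F$ and $p\in[0,1)$. For all $\nu$ in a dense $G_\delta$ subset of $\mathcal P$, the numbers*

$$\lambda_G\big((F*\nu)^{[p]}\big),$$

*one for each equivalence class of networks of any size, are linearly independent over $\mathbb Q$. In particular, they are distinct. Such dithers exist with arbitrarily small variance.*

**Proof:** Fix $\Delta$ and $N$ as in Theorem 1, with rational coefficients. Let $\mathcal O_\Delta$ be the set of $\nu\in\mathcal P$ for which $\Delta((F*\nu)^{[p]})\neq0$. It is open by (3). We show that it is dense.

**Find one large dither:** Take a law $\nu_1$ from Theorem 2, with positive atom $B$, and let $\nu_c$ be its dilation by $c>0$. By scaling and (3),

$$\Delta\big((F*\nu_c)^{[p]}\big)=c\,\Delta(\nu_1^{[p]})+O(1)\qquad(c\to\infty).$$

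Fix $K>0$ with $F([-K,K])>0$. Choose $c$ so large that $\nu_c\in\mathcal O_\Delta$ and $cB>(4N+2)K$.

**Continue analytically to any dither:** Let $\mu_0$ be $F$ conditioned on $[-K,K]$, and let $\mu_1$ be its translate by $cB$. Since $\nu_c$ has atoms at $0$ and $cB$, there are $\beta\in(0,1/2)$ and a law $\mu_2$ with

$$(F*\nu_c)^{[p]}=\beta\mu_0+\beta\mu_1+(1-2\beta)\mu_2.$$

Given $\nu\in\mathcal P$, put $\xi_\theta=(1-\theta)\nu+\theta\nu_c$. The law $(F*\xi_\theta)^{[p]}$ is a mixture of four fixed laws, with weights affine in $\theta$. For $\theta>0$, the weights of $\mu_0$ and $\mu_1$ are positive. By Lemma 1 with (R2), $\Delta((F*\xi_\theta)^{[p]})$ is analytic on $(0,1]$.

This function is nonzero at $\theta=1$, so it is nonzero at arbitrarily small $\theta>0$. Since $W_2(\xi_\theta,\nu)^2\le\theta\,W_2(\nu_c,\nu)^2$, the set $\mathcal O_\Delta$ is dense.

**Treat all relations at once:** There are countably many choices of $\Delta$. By Baire's theorem, the intersection of the sets $\mathcal O_\Delta$ is dense. It therefore contains laws arbitrarily close to $\delta_0$ in $W_2$. ∎

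With such a dither and a known bound $N_{\max}$ on the number of nodes, the preliminary run of [1] identifies the network.

**Algorithm 1: Identification from the growth rate**

1. Set all states to zero and run (1) with dither for $t$ rounds.
2. Node $i$ computes $\hat\lambda_i=x_i(t)/t$.
3. Among the equivalence classes of networks with at most $N_{\max}$ nodes, it selects one whose growth rate is nearest to $\hat\lambda_i$.

### A. Performance Analysis

The finitely many candidate rates are distinct, and $\hat\lambda_i$ converges almost surely to the true one. Hence, almost surely, every node selects the correct class for all sufficiently large $t$. No node identifiers are transmitted.

This is a consistency statement only. There are $2^{\Omega(N^2)}$ classes of networks with $N$ nodes, and their rates lie in $[0,N^2\,\mathbb Ev_+]$. For any fixed law, some two of these rates differ by at most $2^{-\Omega(N^2)}$. Identification from that one number therefore requires exponentially fine precision in the worst case.

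## VII. Examples

### A. The first two coefficients

Let the noise equal $1$ with probability $q$ and $0$ otherwise. Write $d_i^{\rm in}$ and $d_i^{\rm out}$ for the degrees, and $\operatorname{dist}$ for directed distance. Then

$$\lambda_G=|\mathcal A|\,q-\Big[\binom{|\mathcal A|}2+\sum_{i,j}d_i^{\rm in}d_j^{\rm out}\operatorname{dist}(i,j)\Big]q^2+O(q^3).\tag{9}$$

To verify this, fix $t\ge3N$. By (5), $\lambda_G=\mathbb E[M(t+1)-M(t)]+O(q^3)$. In the polynomial $\mathbb EM(t)$, the coefficient of $q$ counts link edges, and the coefficient of $-q^2$ counts pairs of link edges that lie on no common path.

Distinct edges on arcs $(a,b)$ and $(c,e)$, in rounds $0$ and $s$, lie on no common path exactly when $-\operatorname{dist}(e,a)\le s\le\operatorname{dist}(b,c)$. Counting unordered pairs up to time shift gives (9). The first two coefficients thus reveal the number of links and a weighted sum of distances.

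### B. Noise-free memory is essential

To obtain a simpler upper bound, [1] also considers the recursion in which the stored value $x_i(t)$ in (1) receives its own independent noise sample. Theorems 1–3 fail for that recursion.

Let $\mathbf I$ and $\mathbf J$ be the $3\times3$ identity and all-ones matrices. With self-loops included, the complete bipartite graph $K_{3,3}$ and the triangular prism have adjacency matrices

$$\begin{pmatrix}\mathbf I&\mathbf J\\ \mathbf J&\mathbf I\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\mathbf J&\mathbf I\\ \mathbf I&\mathbf J\end{pmatrix}.$$

Exchanging the two triples of nodes at every odd time is an isomorphism between their space-time graphs. When all edges, including memory edges, carry i.i.d. noise, the two growth rates are therefore equal for every law. The graphs are not isomorphic, since only the prism contains a triangle.

Both graphs are 3-regular on six nodes, so the growth-rate bounds of [1] coincide for them as well. Under the actual recursion (1), Theorem 2 separates them.

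## VIII. Conclusion

For finite strongly connected networks with i.i.d. link noise, the growth rate of max consensus, as a function of the noise law, determines the network up to isomorphism and reversal. Zero-mean laws of finite support suffice at every erasure probability below one. An arbitrarily weak generic dither makes a single value of the growth rate sufficient. We have not exhibited an explicit dither with this property, and we do not know whether Gaussian noise alone separates all inequivalent networks.
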